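\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathrm{regret}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Stratified Data Augmentation for Thompson Sampling:\\ The Exact Minimax Constant with $K$ Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear contextual bandit, a learner chooses for $T$ rounds among $K$ arms described by $d$-dimensional contexts.
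When the contexts are arbitrary but do not react to the learner, the published upper and lower bounds on the minimax regret differ by iterated logarithms.
This paper determines the leading term together with its constant.
For independent $\sigma$-sub-Gaussian noise, the minimax regret is $(1+o(1))\,\sigma\sqrt{2dT\log K\log T}$ whenever $K\to\infty$, $\log K=o(d)$ and $\log d=o(\log T)$, both in expectation and at every fixed confidence level.
The upper bound comes from a polynomial-time variant of Thompson Sampling that knows neither the horizon nor the norm of the parameter.
The lower bound hides a superposition code in the parameter.
\end{abstract}

\noindent\textbf{Keywords:} Thompson Sampling, linear contextual bandits, exact minimax regret, data augmentation, superposition codes.

\section{Introduction}

A linear contextual bandit (LinCB) is a sequential decision problem in which each of $K$ arms carries a context vector in $\RR^d$, and the mean reward is an unknown linear function of that vector.
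Only the reward of the selected arm is observed.
When the context distribution may change freely over time, the learner must keep exploring, and the minimax regret measures what this exploration costs.

Two families of guarantees are available.
Analyses of \texttt{LinUCB} and of linear Thompson Sampling (\texttt{LinTS}) control the estimation error in all directions at once and give regret of order $d\sqrt T$ at best.
The bound $O(d\sqrt T\log T)$ stated by \citet{kim2025} for Thompson Sampling with augmented data is of this kind.
Methods that split the data into layers control the error only along the $K$ displayed contexts, which replaces a factor $\sqrt d$ by $\sqrt{\log K}$.
Splitting has a cost, since every layer must learn the parameter for itself.
The best published bound of this type exceeds the lower bound by iterated logarithms \citep{li2019}, and neither bound identifies a constant.

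This paper shows that the data can be split at no first-order cost, and that the resulting bound cannot be improved.
For contexts drawn from an arbitrary sequence of distributions and noise that is independent across rounds, the minimax regret is
\begin{equation}
(1+o(1))\,\sigma\sqrt{2\,d\,T\log K\,\log T}
\qquad\text{as } K\to\infty,\quad \frac{\log K}{d}\to0,\quad \frac{\log d}{\log T}\to 0 .
\label{eq:headline}
\end{equation}
This is smaller than the bound of \citet{kim2025} by a factor of order $\sqrt{d\log T/\log K}$.
Like that bound, the new upper bound holds with high probability and without knowledge of $T$ or of the norm of the parameter.
The lower bound applies to learners that know both, so neither piece of knowledge affects the constant.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} states the model.
Section~\ref{sec:method} constructs the estimator and the algorithm.
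Section~\ref{sec:regret} proves a regret bound valid for all $d$, $K$ and $T$.
Section~\ref{sec:lower} proves the matching lower bound and deduces~\eqref{eq:headline}.

\section{Related Literature}
\label{sec:related}

\begin{table}[t]
\centering
\small
\caption{Regret bounds for LinCB at a fixed confidence level or in expectation. Adaptive contexts may depend on past actions and rewards; oblivious contexts may not. The last row refers to the regime in~\eqref{eq:headline}.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Reference} & \textbf{Regret bound} & \textbf{Contexts}\\
\midrule
\citet{agrawal2013} & $O(d\sqrt{T\log K}\log T)$ & Adaptive\\
\citet{zhang2022}; \citet{li2026} & $O(d\sqrt{T\log T})$ & Adaptive\\
\citet{jin2026} & $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ & Adaptive\\
\citet{kim2025}, as stated & $O(d\sqrt T\log T)$ & Oblivious\\
\citet{chu2011} & $O(\sqrt{dT\log^3(KT)})$ & Oblivious\\
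\citet{li2019}, upper bound & $O(\sqrt{dT\log K\log T})\cdot\mathrm{poly}(\log\log(KT))$ & Oblivious\\
\citet{li2019}, lower bound & $\Omega(\sqrt{dT\log K\log T})$ for $K\le2^{d/2}$ & Oblivious\\
\textbf{This work}, both bounds & $(1+o(1))\,\sigma\sqrt{2dT\log K\log T}$ & Oblivious\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} lists the closest results.
\texttt{LinUCB} has regret $O(d\sqrt T\log T)$ \citep{abbasi2011}.
The standard analysis of \texttt{LinTS} inflates the sampling variance and loses up to a further factor $\sqrt d$ \citep{agrawal2013,abeille2017}.
Feel-good Thompson Sampling avoids this loss by tilting the posterior toward optimistic models, in expectation \citep{zhang2022} and with high probability \citep{li2026}.
For a fixed action set, \citet{gopalan2026} obtains expected regret $O(d\sqrt T)$ by freezing the sampling mean during stages.
For adaptive contexts, \citet{jin2026} proves that a polynomial dependence on $K$ is unavoidable when $K\le d$.
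The restriction to oblivious contexts in Theorem~\ref{thm:upper} is therefore necessary.

The starting point of this paper is the regret theorem of \citet{kim2025}.
Its proof uses a self-normalized bound over the contexts of all arms, and the two statements cannot both hold for small $\delta$.
Indeed, take the contexts $\mathbf e_1,\mathbf e_2$, Gaussian noise, and the parameters $(1/2,0)$ and $(1/2,T^{-1/3})$.
The regret bound allows $O(\sqrt T\log T)$ pulls of the second arm, which are too few to distinguish these parameters.
Yet the self-normalized bound would locate the second coordinate within $O(\sqrt{\log T/T})$.
No result of that paper is used below, and comparisons refer to its bound as stated.

Several ingredients of the upper bound are classical.
Layering the data to obtain independence is due to \citet{auer2002} and was refined by \citet{chu2011} and \citet{li2019}.
The analysis uses exponential weights \citep{cesa2006}, a be-the-leader step \citep{kalai2005}, and a variance bonus as in adversarial bandits \citep{exp3,zimmert2022}.
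\citet{neu2020} run exponential weights separately for each context when contexts are IID.
Updates triggered by a determinant appear in \citet{abbasi2011}, and learning rates tuned from past observations in \citet{selfconf}.
The proposed method assigns rounds to layers at random and, within each round, runs exponential weights along the layers.

The lower bound borrows from \citet{li2019} the idea of reusing each direction at $\log T$ scales.
A planted arm, a reference experiment without it, and a product over groups of coordinates are used by \citet{jin2026} for adaptive contexts.
The parameter below is a sparse superposition codeword with geometrically decaying power \citep{joseph2014}, and the constant arises from an all-or-nothing threshold like that of sparse regression \citep{reeves2019}.

\section{Linear Contextual Bandit Problem}
\label{sec:problem}

\subsection{Notations}
Write $[n]:=\{1,\dots,n\}$ and $\|x\|_M:=\sqrt{x^\top Mx}$, and let $\preceq$ be the positive semidefinite order.
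For a distribution $p$ and a function $f$ on $[K]$, put $\langle p,f\rangle:=\sum_kp(k)f(k)$.
Logarithms are natural, and $C$ is an absolute constant whose value may change between occurrences.

\subsection{Problem Formulation}
There are $K\ge2$ arms.
In round $t$ the learner sees $X_{1,t},\dots,X_{K,t}\in\RR^d$, selects $a_t\in[K]$, and observes
\[
Y_t=X_{a_t,t}^\top\theta_\star+\eta_{a_t,t}.
\]
Assume that $\|X_{k,t}\|_2\le x_{\max}$, $\|\theta_\star\|_2\le\theta_{\max}$ and $|X_{k,t}^\top\theta_\star|\le1$.
With $a_t^\star\in\arg\max_kX_{k,t}^\top\theta_\star$, define
\[
\regret(t):=(X_{a_t^\star,t}-X_{a_t,t})^\top\theta_\star\in[0,2],\qquad R(T):=\sum_{t=1}^T\regret(t).
\]

The contexts are \emph{oblivious}: the whole array $(X_{k,t})$ has an arbitrary joint law and is not influenced by the learner.
This includes deterministic contexts and draws from any sequence of distributions.
Given the contexts, the vectors $(\eta_{k,t})_{k\in[K]}$ are independent over $t$ and independent of the learner's randomization, and $\EE e^{s\eta_{k,t}}\le e^{s^2\sigma^2/2}$ for all $s\in\RR$.
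All upper bounds are proved conditionally on the contexts, which are treated as fixed from now on.
Let $\Hcal_t$ denote the history of the rounds before $t$.

The learner knows $\sigma>0$, but not $T$, $x_{\max}$ or $\theta_{\max}$.
Knowledge of $\sigma$ and independence of the noise are usual for layered methods, but \citet{kim2025} does not assume them.
Remark~\ref{rem:noise} treats history-dependent noise.

\section{Proposed Method}
\label{sec:method}

The method has three hyperparameters: an accuracy $\eps\in(0,1/2]$, a regularizer $\lambda>0$, and an exploration level $A\ge\log K$.
Section~\ref{sec:strata} splits the data, Section~\ref{sec:augment} defines the estimators, and Section~\ref{sec:algorithm} gives the sampling rule.

\subsection{Random Strata}
\label{sec:strata}
Each round receives an independent label $j_t\in\{0,1,2,\dots\}$, called its \emph{stratum}, with
\[
\PP(j_t=j)=\pi_j:=\eps(1+\eps)^{-j-1}.
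\]
Put $J_t:=\lceil\log t/\log(1+\eps)\rceil$, so that $\PP(j_t\ge J_t)\le1/t$.
A round in stratum $j$ reads the rewards of the strata $j+1,\dots,J_t$, and only the contexts of stratum $j$.
Within each of the epochs defined next, the arms selected in a stratum are therefore independent of its noise.

\subsection{Augmenting the Strata with Earlier Samples}
\label{sec:augment}
Define the pooled statistics
\[
V_t:=\lambda I_d+\sum_{s=1}^tX_{a_s,s}X_{a_s,s}^\top,\qquad
\check\theta_t:=V_t^{-1}\sum_{s=1}^tX_{a_s,s}Y_s,\qquad
\Gamma_t:=\log\det(V_t/\lambda).
\]
The learning rate will follow the ratio of elapsed time to the information $\Gamma_t$.
Since $\Gamma_t$ depends on rewards from all strata, it is consulted only through epochs.
Let
\[
G_0:=\frac{4d}{\eps^2}\log\frac{2d}{\eps},\qquad G_\ell:=(1+\eps)^\ell G_0 .
\]
Round $t$ belongs to the epoch $\ell_t=\ell$ for which $G_\ell\le G_0+\Gamma_{t-1}<G_{\ell+1}$.
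Some epochs may be empty.

At the first round $\tau$ of epoch $\ell$, all strata are emptied.
Stratum $j$ is then augmented with a copy of all earlier samples, each with the small weight $\pi_j/G_{\ell+1}$.
Precisely, put $\Lambda_\ell:=V_{\tau-1}/G_{\ell+1}$ and $\bar\theta_\ell:=\check\theta_{\tau-1}$, and for $t$ in epoch $\ell$ define
\begin{equation}
W_{j,t}:=\pi_j\Lambda_\ell+\sum_{\tau\le s<t:\,j_s=j}X_{a_s,s}X_{a_s,s}^\top,\qquad
\widehat\theta_{j,t}:=W_{j,t}^{-1}\Big(\pi_j\Lambda_\ell\bar\theta_\ell+\sum_{\tau\le s<t:\,j_s=j}X_{a_s,s}Y_s\Big).
\label{eq:estimator}
\end{equation}
The copies are light enough to cause little bias, and heavy enough to spare the strata from learning the coarse scales of $\theta_\star$ again.

\subsection{Stratified Augmented Thompson Sampling}
\label{sec:algorithm}
Set
\begin{equation}
\gamma_t:=\frac1\sigma\sqrt{\frac{2At}{G_{\ell_t}}},\qquad
\alpha_{j,t}:=(1+\eps)\pi_j\gamma_t,\qquad
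B_{j,t}(k):=\min\Big\{2,\ \frac{\sigma^2\alpha_{j,t}}2\|X_{k,t}\|_{W_{j,t}^{-1}}^2\Big\}.
\label{eq:bonus}
\end{equation}
The pseudo-reward of arm $k$ in stratum $j$ is $\widehat Y_{j,t}(k):=X_{k,t}^\top\widehat\theta_{j,t}$ if $B_{j,t}(k)<2$, and $\widehat Y_{j,t}(k):=1$ otherwise.
The score and the sampling distribution of stratum $j$ are
\begin{equation}
S_{j,t}(k):=\sum_{j<i\le J_t}\alpha_{i,t}\big\{\widehat Y_{i,t}(k)+\eps B_{i,t}(k)\big\}+(1+\eps)\alpha_{j,t}B_{j,t}(k),\qquad
p_{j,t}(k)\propto e^{S_{j,t}(k)}.
\label{eq:score}
\end{equation}

\begin{algorithm}[t]
\caption{Stratified Augmented Thompson Sampling (\texttt{SATS})}
\label{alg:sats}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\sigma>0$, $\eps\in(0,1/2]$, $\lambda>0$, $A\ge\log K$.
\FOR{$t=1,2,\dots$}
\STATE Compute $\ell_t$. If a new epoch starts, reset the strata as in~\eqref{eq:estimator}.
\STATE Observe $\{X_{k,t}:k\in[K]\}$ and draw $j_t\sim\pi$.
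\STATE Draw $a_t\sim p_{j_t,t}$ from~\eqref{eq:score}, pull $a_t$, and observe $Y_t$.
\STATE Add $(X_{a_t,t},Y_t)$ to stratum $j_t$ and to the pooled statistics.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sats} differs from Gaussian \texttt{LinTS} in that it samples among $K$ hypothetical models, one for each arm.
Model $k$ asserts that $\widehat\theta_{i,t}\sim\mathcal N(\sigma^2\alpha_{i,t}W_{i,t}^{-1}X_{k,t},\,\sigma^2W_{i,t}^{-1})$ for $j<i\le J_t$.
If no bonus is truncated, then $p_{j,t}$ is the posterior over these models under the optimistic prior proportional to $\exp\{(1+\eps)\sum_{j\le i\le J_t}\alpha_{i,t}B_{i,t}(k)\}$.
With rank-one updates, round $t$ takes $O(Kd^2(J_t+1))$ arithmetic operations, plus $O(d^3)$ when an epoch starts.

\section{Regret Analysis}
\label{sec:regret}

The regret bound is expressed through
\[
\Lcal_T:=d\log\Big(1+\frac{x_{\max}^2T}{d\lambda}\Big)+\frac{4d}{\eps^2}\log\frac{2d}\eps .
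\]
The AM--GM inequality gives $G_0+\Gamma_T\le\Lcal_T$, so $G_{\ell_t}\le\Lcal_T$ for all $t\le T$.

\begin{theorem}[Regret bound for \texttt{SATS}]
\label{thm:upper}
Run Algorithm~\ref{alg:sats}. For every $T\ge1$ and $\delta\in(0,1)$, with $u:=\log(4/\delta)$, the following holds with probability at least $1-\delta$:
\begin{equation}
R(T)\le\sigma\sqrt{2T\Lcal_T}\left\{(1+C\eps)\sqrt A+\frac{C}{\eps^2\sqrt A}\Big(u+\frac{\lambda\theta_{\max}^2}{\sigma^2d}\Big)\right\}+\frac C{\eps^2}\big\{\Lcal_T\log^2(eT)+u\big\}.
\label{eq:upper}
\end{equation}
The right-hand side with $u=3$ bounds $\EE R(T)$.
\end{theorem}

With $A=\log K$, the leading term is $(1+C\eps)\sigma\sqrt{2dT\log K\log T}$, and the algorithm does not use $\delta$.
The corresponding term in \citet{kim2025} is at least $12\sqrt2\,\sigma d\sqrt{T\log(2T/\delta)\log(T/d)}$.
With $\eps=1/2$, $A=\log K+u$ and fixed $\sigma,\lambda,x_{\max},\theta_{\max}$, the bound becomes
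\[
O\Big(\sqrt{dT\log(dT)\log(K/\delta)}+d\log^3(dT)+\log(1/\delta)\Big)
\]
for all $d$, $K$ and $T\ge2$, without the iterated logarithms of \citet{li2019}.

The proof has three parts: a decomposition of the regret of one round along the strata (Section~\ref{sec:decomposition}), a bound on the estimation errors (Section~\ref{sec:errors}), and a potential bound that adds up the strata and the epochs without loss (Section~\ref{sec:potential}).

\subsection{A Regret Decomposition along the Strata}
\label{sec:decomposition}
Let $\xi_{j,t}(k):=\widehat Y_{j,t}(k)-X_{k,t}^\top\theta_\star$, and define
\begin{align*}
M_{j,t}&:=\log\sum_{k=1}^Kp_{j,t}(k)\exp\big\{\alpha_{j,t}\big(\xi_{j,t}(k)-B_{j,t}(k)\big)\big\},&
Z_t&:=\sum_{j=1}^{J_t}(M_{j,t}+M'_{j,t}),\\
M'_{j,t}&:=-\alpha_{j,t}\big\{\xi_{j,t}(a_t^\star)+\eps B_{j,t}(a_t^\star)\big\},&
\beta_t&:=B_{j_t,t}(a_t)\,\II(j_t\le J_t).
\end{align*}
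Thus $Z_t$ collects the estimation errors, and $\beta_t\in[0,2]$ is the bonus of the selected arm.

\begin{lemma}[Regret of one round]
\label{lem:decomposition}
For every $t\ge1$,
\[
\EE[\regret(t)\mid\Hcal_t]\le\frac{\log K+Z_t}{\gamma_t}+(1+\eps)^2\,\EE[\beta_t\mid\Hcal_t]+\frac2t .
\]
\end{lemma}
The proof is in Appendix~\ref{app:decomposition}.
An elimination scheme pays for a union bound over the arms in every layer.
Here all strata share a single term $\log K$, which is why splitting the data does not affect the constant.

\subsection{A Bound on the Estimation Errors}
\label{sec:errors}
\begin{lemma}[Cumulative estimation error]
\label{lem:errors}
For $u\ge1$, with probability at least $1-2e^{-u}$,
\[
\sum_{t=1}^T\frac{Z_t}{\gamma_t}\le\frac{C\sigma}{\eps^2}\sqrt{\frac{T\Lcal_T}A}\Big(u+\frac{\lambda\theta_{\max}^2}{\sigma^2d}\Big).
\]
\end{lemma}
The proof, in Appendix~\ref{app:errors}, exposes the noise of an epoch stratum by stratum instead of in time order.
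This is the step that requires oblivious contexts.

\subsection{A Stratified Elliptical Potential Bound}
\label{sec:potential}
\begin{lemma}[Stratified elliptical potential]
\label{lem:potential}
On every trajectory,
\[
\sum_{t=1}^T\Big(\frac{\log K}{\gamma_t}+\beta_t\Big)\le(1+\eps)^5\sigma\sqrt{2AT\Lcal_T}+\frac C{\eps^2}\Lcal_T\log^2(eT).
\]
\end{lemma}
The proof is in Appendix~\ref{app:potential}.
The two summands act as the partial increments of $\sigma\sqrt{2AtG}$ in time $t$ and in information $G$.
They telescope together, so an unknown horizon costs no extra factor.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $U_t\in[0,2]$ be $\Hcal_{t+1}$-measurable and put $\bar U_t:=\EE[U_t\mid\Hcal_t]$.
Convexity gives $\EE[e^{\pm\eps U_t/2}\mid\Hcal_t]\le\exp\{(e^{\pm\eps}-1)\bar U_t/2\}$.
By Markov's inequality, each of
\[
\sum_{t\le T}U_t\le(1+\eps)\sum_{t\le T}\bar U_t+\frac{3u}\eps,\qquad
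\sum_{t\le T}\bar U_t\le(1+\eps)\sum_{t\le T}U_t+\frac{3u}\eps
\]
fails with probability at most $e^{-u}$.
Apply the first to $\regret(t)$ and the second to $\beta_t$.
Lemma~\ref{lem:decomposition} then yields
\[
R(T)\le(1+\eps)^4\sum_{t=1}^T\Big(\frac{\log K}{\gamma_t}+\beta_t\Big)+(1+\eps)\sum_{t=1}^T\frac{Z_t}{\gamma_t}+3\log(eT)+\frac{Cu}\eps .
\]
Lemmas~\ref{lem:errors} and~\ref{lem:potential} give~\eqref{eq:upper}, with total failure probability at most $4e^{-u}=\delta$.
The bound is affine in $u$, and $\int_0^1\log(4/\delta)\,d\delta<3$, which proves the claim for $\EE R(T)$.
\end{proof}

\begin{remark}[History-dependent noise]
\label{rem:noise}
Suppose the noise is only conditionally $\sigma$-sub-Gaussian given the past and the selected arm.
Given $T$ and $\delta$, let $\bar\sigma:=1+\sigma\sqrt{2\log(4T/\delta)}$.
Clip $Y_t$ to $[-\bar\sigma,\bar\sigma]$ and round it at random to $\pm\bar\sigma$, preserving the mean.
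Clipping moves the conditional mean by at most $\int_{\bar\sigma-1}^\infty2e^{-x^2/(2\sigma^2)}dx\le\sigma\delta/T$.
A law on $\{\pm\bar\sigma\}$ is determined by its mean, so outside an event of probability $\delta$ the run can be coupled with one that has independent $\bar\sigma$-sub-Gaussian noise.
Hence~\eqref{eq:upper} holds with $\bar\sigma$ in place of $\sigma$, with probability at least $1-2\delta$.
For fixed $\delta$ the leading term is $O(\sqrt{dT\log K}\log T)$, which loses the sharp rate but keeps the gain of $\sqrt{d/\log K}$ over \citet{kim2025}.
\end{remark}

\section{A Matching Lower Bound}
\label{sec:lower}

In this section $x_{\max}=\theta_{\max}=1$, and a policy may know $d$, $K$, $T$ and $\sigma$.

\begin{theorem}[Lower bound]
\label{thm:lower}
For each $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property.
Put $L:=\log\{T/(\sigma^2d^2)\}$, and suppose that $K\ge C_\eps$, $d\ge C_\eps\log K$, $L\ge C_\eps$ and $T\ge dL$.
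For every policy there are a parameter and a deterministic context sequence such that, under independent $\mathcal N(0,\sigma^2)$ noise,
\[
\PP\Big(R(T)\ge(1-\eps)\,\sigma\sqrt{2dTL\log K}\Big)\ge1-\eps .
\]
\end{theorem}

Let $\mathfrak R$ be the infimum over policies of the worst-case value of $\EE R(T)$ in the model of Section~\ref{sec:problem}.
Let $\mathfrak R_\delta$ be the infimum of all $x$ for which some policy has $\PP(R(T)>x)\le\delta$ in every environment.

\begin{corollary}[Exact minimax regret]
\label{cor:exact}
Fix $\sigma>0$ and $\delta\in(0,1)$.
If $K\to\infty$, $\log K=o(d)$ and $\log d=o(\log T)$, then both $\mathfrak R$ and $\mathfrak R_\delta$ equal
\[
(1+o(1))\,\sigma\sqrt{2dT\log K\log T}.
\]
For each fixed $\eps$, \texttt{SATS} with $\lambda=1$ and $A=\log K$ is within a factor $1+C\eps+o(1)$ of both.
\end{corollary}
\begin{proof}
For fixed $\eps$ we have $\Lcal_T=(1+o(1))d\log T$ and $L=(1+o(1))\log T$.
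The braces in the first term of~\eqref{eq:upper} equal $(1+C\eps+o(1))\sqrt{\log K}$, and the second term is $O(d\log^3T)=o(\sqrt{dT})$.
The conditions of Theorem~\ref{thm:lower} eventually hold.
That theorem bounds $\mathfrak R$ from below because $R(T)\ge0$, and it bounds $\mathfrak R_\delta$ once $1-\eps>\delta$.
Let $\eps\downarrow0$.
\end{proof}

\subsection{A Superposition Code in the Parameter}
Let $h:=(\eps/11)^2$.
Choose an integer $q_0\ge e^{1/h}$ such that
\begin{equation}
q^{-h}\Big(1+\frac{2\log^2q}{h^2}\Big)+\frac2{h^2\log q}\le h\qquad\text{for all }q\ge q_0 .
\label{eq:q0}
\end{equation}
The construction uses $r$ groups of $m$ coordinates, with $q$ choices in each group:
\[
r:=\Big\lfloor\frac{\log K}{\log q_0}\Big\rfloor,\qquad q:=\lfloor K^{1/r}\rfloor\in[q_0,q_0^2],\qquad m:=\Big\lfloor\frac{d-1}r\Big\rfloor,\qquad\nu:=\frac{\log q}{h^2m}.
\]
Since $m\ge d/\log K-1$ and $q\le q_0^2$, a large $C_\eps$ ensures that
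\begin{equation}
m\ge q,\qquad\frac2{h^2}\Big(\nu+\frac{q^2}m\Big)\le\frac1q,\qquad rm\ge(1-h)d,\qquad r\log q\ge(1-h)\log K .
\label{eq:sizes}
\end{equation}
In particular $\nu\le h$.
Time is divided into $N$ stages of $n$ rounds, with scales $s_i$ and gap $\Delta$:
\begin{gather*}
N:=\Big\lfloor\frac{(1-h)L}{-\log(1-\nu)}\Big\rfloor,\qquad n:=\lfloor T/N\rfloor,\qquad s_i^2:=\frac{\nu(1-\nu)^i}{rL}\quad(i\in[N]),\\
c:=2(1-4h)m\nu\log q=\frac{2(1-4h)\log^2q}{h^2},\qquad\Delta^2:=\frac{c\,\sigma^2}n .
\end{gather*}
Here $(1-3h)L\le N\nu\le L$, so $N\le h^2dL\le hT$ and $Nn\ge(1-h)T$.

For each stage $i\in[N]$ and group $g\in[r]$, independently draw a uniformly random orthonormal system $f_{i,g,1},\dots,f_{i,g,q}$ in $\RR^m$ and a uniform index $k_{i,g}\in[q]$.
Put
\[
v_{i,g}:=f_{i,g,k_{i,g}},\qquad z_g:=\sum_{i=1}^Ns_iv_{i,g},\qquad z:=(z_1,\dots,z_r),\qquad\theta_\star:=(z,1/2).
\]
Write $z^{<i}$ and $z^{>i}$ for the parts of $z$ contributed by the stages before and after $i$.
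Throughout stage $i$, the arm $\mathbf k=(k_1,\dots,k_r)\in[q]^r$ has context
\[
X(\mathbf k):=\big(x(\mathbf k),\,-2x(\mathbf k)^\top z^{<i}\big),\qquad x(\mathbf k):=\frac\Delta{s_i}\big(f_{i,1,k_1},\dots,f_{i,r,k_r}\big).
\]
Vectors are padded with zeros to dimension $d$, and arms are repeated to make $K$ of them.
All contexts are zero after round $Nn$.
The extra coordinate cancels the earlier stages:
\begin{equation}
X(\mathbf k)^\top\theta_\star=\Delta\sum_{g=1}^r\Big\{\II(k_g=k_{i,g})+\frac{f_{i,g,k_g}^\top z_g^{>i}}{s_i}\Big\}.
\label{eq:means}
\end{equation}
Extend the policy arbitrarily to contexts that violate the norm bound.
Such realizations are discarded at the end.

\subsection{An All-or-Nothing Bound for the Planted Arm}
Let $H_{i,g}$ be the number of rounds of stage $i$ in which the $g$-th entry of the selected arm equals $k_{i,g}$.

\begin{lemma}[The planted arm is rarely selected]
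\label{lem:planted}
For every policy and all $i,g$, we have $\EE H_{i,g}\le2hn$.
\end{lemma}
The proof is in Appendix~\ref{app:planted}.
The gap is set so that the rewards carry slightly less than $\log q$ nats about $v_{i,g}$.
Below this threshold the learner almost never finds the planted index, and so it loses nearly the entire gap.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta_{i,g}:=\max_{k\in[q]}|f_{i,g,k}^\top z_g^{>i}|/s_i$.
A uniform unit vector $f\in\RR^m$ satisfies $\EE e^{f^\top y}\le e^{\|y\|_2^2/(2m)}$.
Moreover, $z_g^{>i}$ is independent of the vectors $f_{i,g,k}$, and $\EE\|z_g^{>i}\|_2^2\le s_i^2/\nu$.
The sub-Gaussian maximal inequality gives $\EE\zeta_{i,g}\le\sqrt{2\log(2q)/(m\nu)}\le2h$.
Comparing the selected arm with $(k_{i,1},\dots,k_{i,r})$ in~\eqref{eq:means},
\[
R(T)\ge\Delta rNn-\Delta\sum_{i,g}(H_{i,g}+2n\zeta_{i,g}).
\]
By Lemma~\ref{lem:planted}, the subtracted term has mean at most $6h\Delta rNn$.
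It is nonnegative, so $R(T)\ge(1-\sqrt h)\Delta rNn$ with probability at least $1-6\sqrt h$.
Furthermore,
\[
(\Delta rNn)^2=2(1-4h)\sigma^2(rm)(r\log q)(N\nu)(Nn)\ge(1-10h)\cdot2\sigma^2dTL\log K,
\]
and $\sqrt h+10h\le\eps$.

It remains to check the norms.
The partial sums $z^{<i}$ form a martingale with $\EE\|z\|_2^2\le1/L$.
By Doob's inequality, they and $z$ all have norm at most $1/2$ with probability at least $1-4/L$.
On this event $\|\theta_\star\|_2\le1$.
Using $(1-\nu)^{-N}\le e^{(1-h)L}$ and $n\ge T\nu/(2L)$, we also get
\[
\|X(\mathbf k)\|_2^2\le\frac{2r\Delta^2}{s_N^2}\le\frac{8h^2\sigma^2(rm)^2L^2e^{(1-h)L}}T\le8h^2L^2e^{-hL}\le1
\]
when $C_\eps$ is large.
Thus, with probability at least $1-6\sqrt h-4/L\ge1-\eps$, the instance is admissible and the regret is as claimed.
Averaging over the orthonormal systems and the indices gives one admissible realization with the required probability.
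That realization fixes $\theta_\star$ and all contexts before the first round.
\end{proof}

\section{Conclusion}

This work identifies $\sigma\sqrt{2dT\log K\log T}$ as the leading term of the minimax regret of LinCB with oblivious contexts, in the regime~\eqref{eq:headline}.
Random strata supply independence at no first-order cost, and augmenting them with earlier samples allows the learning rate to adapt to an unknown horizon.

The constant is not determined here for bounded $K$ or for $\log K$ proportional to $d$.
It is also left open for horizons polynomial in $d$, where the logarithms in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ.
The results are theoretical, and no empirical claim is made.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:decomposition}}
\label{app:decomposition}
\begin{proof}
Drop the index $t$, and write $\mu(k):=X_{k,t}^\top\theta_\star$ and $\Phi(S):=\log\sum_ke^{S(k)}$.
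The function $\Phi$ is convex and its gradient at $S_j$ is $p_j$.
Hence, for every $S'\in\RR^K$,
\begin{equation}
\Phi(S_j)\le\Phi(S')+\langle p_j,S_j-S'\rangle .
\label{eq:convex}
\end{equation}
Taking $j=J$ and $S'=0$ gives $\Phi(S_J)\le\log K+(1+\eps)\alpha_J\langle p_J,B_J\rangle$.
For $1\le j\le J$, definition~\eqref{eq:score} gives
\[
S_{j-1}=\big\{S_j+\alpha_j(\xi_j-B_j)\big\}+\alpha_j\mu+(1+\eps)\alpha_{j-1}B_{j-1}.
\]
The value of $\Phi$ at the term in braces is $\Phi(S_j)+M_j$.
Use this term as $S'$ in~\eqref{eq:convex} for the index $j-1$:
\[
\Phi(S_{j-1})\le\Phi(S_j)+M_j+\alpha_j\langle p_{j-1},\mu\rangle+(1+\eps)\alpha_{j-1}\langle p_{j-1},B_{j-1}\rangle .
\]
On the other hand, $\Phi(S_0)\ge S_0(a^\star)\ge\sum_{j=1}^J\{\alpha_j\mu(a^\star)-M_j'\}$.
Sum over $j$, using $\alpha_j=(1+\eps)\gamma\pi_j$ and, for $j\ge1$, $\alpha_j=\gamma\pi_{j-1}$:
\[
\gamma\sum_{j=0}^{J-1}\pi_j\big\{\mu(a^\star)-\langle p_j,\mu\rangle\big\}\le\log K+Z+(1+\eps)^2\gamma\sum_{j=0}^J\pi_j\langle p_j,B_j\rangle .
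\]
The last sum equals $\EE[\beta_t\mid\Hcal_t]$.
The strata $j\ge J$ have total probability at most $1/t$, so they contribute at most $2/t$ to the conditional regret.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:errors}}
\label{app:errors}
\begin{proof}
For a nonempty epoch $\ell$, put $b_\ell:=\|\bar\theta_\ell-\theta_\star\|_{\Lambda_\ell}^2/(2\sigma^2)$.
Let $\kappa:=\eps/(1+\eps)$ and $\bar b:=1+u+\lambda\theta_{\max}^2/(\sigma^2d)$.

\emph{Step 1: the bias of the augmented samples.}
Theorem~2 of \citet{abbasi2011} states that, for predictable covariates and conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-e^{-u}$,
\[
\|\check\theta_t-\theta_\star\|_{V_t}\le\sigma\sqrt{\Gamma_t+2u}+\sqrt\lambda\,\theta_{\max}\qquad\text{for all }t\ge0 .
\]
If epoch $\ell$ starts at $\tau$, then $\Gamma_{\tau-1}\le G_{\ell+1}$, and also $G_{\ell+1}\ge\max\{2,d\}$.
On the event above, every nonempty epoch therefore satisfies
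\[
b_\ell\le\frac{\Gamma_{\tau-1}+2u+\lambda\theta_{\max}^2/\sigma^2}{G_{\ell+1}}\le\bar b .
\]

\emph{Step 2: an exponential moment in one round.}
Fix $\ell$ and $\tau\le t$, and condition on a history $\Hcal_\tau$ in which epoch $\ell$ starts at round $\tau$.
Represent the draw of each arm by an independent uniform variable.
Consider the \emph{frozen run}, which uses the same labels, uniform variables and noise as the algorithm but never leaves epoch $\ell$.
On the event $\{\ell_t=\ell\}$, the two runs give the same $Z_t$.

In the frozen run, let $\Fcal_j$ be generated by $\Hcal_\tau$, all labels and uniform variables, and the noise vectors of the rounds in $[\tau,t)$ with label greater than $j$.
These $\sigma$-fields grow as $j$ decreases.
A round with label $i$ uses only the rewards of strata above $i$ and the selected contexts of strata $i$ and above.
By induction on time, every arm selected in a round with label at least $j$ is $\Fcal_j$-measurable.
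So are $W_{j,t}$, $B_{j,t}$, $p_{j,t}$, and $M_{i,t},M'_{i,t}$ for $i>j$.
Given $\Fcal_j$, the noise terms of stratum $j$ are independent and $\sigma$-sub-Gaussian.

Fix an arm $k$ and put $y:=W_{j,t}^{-1}X_{k,t}$.
By~\eqref{eq:estimator}, for any real $s$,
\begin{align*}
\log\EE\big[e^{sX_{k,t}^\top(\widehat\theta_{j,t}-\theta_\star)}\mid\Fcal_j\big]
&\le s\pi_jy^\top\Lambda_\ell(\bar\theta_\ell-\theta_\star)+\frac{s^2\sigma^2}2\,y^\top(W_{j,t}-\pi_j\Lambda_\ell)y\\
&\le\frac{s^2\sigma^2}2\|X_{k,t}\|_{W_{j,t}^{-1}}^2+\pi_jb_\ell,
\end{align*}
where the second line uses $sy^\top\Lambda_\ell(\bar\theta_\ell-\theta_\star)\le s^2\sigma^2\|y\|_{\Lambda_\ell}^2/2+b_\ell$.
If $B_{j,t}(k)<2$, the choices $s=\alpha_{j,t}$ and $s=-\eps\alpha_{j,t}$ give
\[
\EE\big[e^{\alpha_{j,t}(\xi_{j,t}(k)-B_{j,t}(k))}\mid\Fcal_j\big]\le e^{\pi_jb_\ell},\qquad
\EE\big[e^{-\eps\alpha_{j,t}(\xi_{j,t}(k)+\eps B_{j,t}(k))}\mid\Fcal_j\big]\le e^{\pi_jb_\ell}.
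\]
If $B_{j,t}(k)=2$, both inequalities hold because $\xi_{j,t}(k)\in[0,2]$.
Thus $e^{M_{j,t}}$ and $e^{\eps M'_{j,t}}$ have conditional means at most $e^{\pi_jb_\ell}$.
Since $\kappa=(1-\kappa)\eps$, H\"older's inequality gives $\EE[e^{\kappa(M_{j,t}+M'_{j,t})}\mid\Fcal_j]\le e^{\pi_jb_\ell}$.
Conditioning successively on $\Fcal_1,\dots,\Fcal_{J_t}$ shows that $\EE[e^{\kappa Z_t}\mid\Hcal_\tau]\le e^{b_\ell}$ in the frozen run.

Return to the algorithm and let $\chi_{\ell,t}:=\II(\ell_t=\ell,\ b_\ell\le\bar b)$.
The events that epoch $\ell$ starts at $\tau=1,\dots,t$ are disjoint.
Summing over them gives $\EE[\chi_{\ell,t}e^{\kappa Z_t}]\le e^{\bar b}$, and so
\begin{equation}
\EE\exp(\kappa\chi_{\ell,t}Z_t)\le1+e^{\bar b}\le e^{1+\bar b}.
\label{eq:moment}
\end{equation}

\emph{Step 3: summation.}
Let $(\ell,t)$ range over the deterministic set of pairs with $G_\ell\le\Lcal_T$ and $t\le T$.
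Then
\[
\Omega:=\sum_{\ell,t}\sqrt{G_\ell/t}\le\frac{2\sqrt{T\Lcal_T}}{1-(1+\eps)^{-1/2}}\le\frac6\eps\sqrt{T\Lcal_T}.
\]
By Jensen's inequality and~\eqref{eq:moment}, the average $\bar Z:=\Omega^{-1}\sum_{\ell,t}\sqrt{G_\ell/t}\,\chi_{\ell,t}Z_t$ satisfies $\EE e^{\kappa\bar Z}\le e^{1+\bar b}$.
Hence $\bar Z\le(1+\bar b+u)/\kappa$ with probability at least $1-e^{-u}$.
On the event of Step~1, $\sum_tZ_t/\gamma_t=\sigma\Omega\bar Z/\sqrt{2A}$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
\label{app:potential}
\begin{proof}
Put $y:=d/\eps^2$, so that $G_0\ge2y\log(4y)$.
The inequality $y\log(2G)\le G$ holds at $G=2y\log(4y)$, and therefore for all larger $G$.
It follows that
\begin{equation}
d\le d\log G_{\ell+1}\le\eps^2G_\ell\qquad\text{for all }\ell\ge0 .
\label{eq:overhead}
\end{equation}
Let $T_\ell$ be the number of rounds $t\le T$ with $\ell_t\le\ell$, and let $T_{-1}:=0$.
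Fix an epoch $\ell$ whose rounds in $[T]$ are $\tau,\dots,t'$, so that $t'=T_\ell$.
Since $\log K\le A$,
\begin{equation}
\sum_{t=\tau}^{t'}\frac{\log K}{\gamma_t}\le\sigma\sqrt{2A}\,\sqrt{G_\ell}\big(\sqrt{T_\ell}-\sqrt{T_{\ell-1}}\big).
\label{eq:time}
\end{equation}

Let $w_t:=\|X_{a_t,t}\|_{W_{j_t,t}^{-1}}^2$.
The matrix determinant lemma gives
\[
D_j:=\sum_{\tau\le t<t':\,j_t=j}\log(1+w_t)=\log\det(W_{j,t'}/\pi_j)-\log\det\Lambda_\ell .
\]
Both $\tau$ and $t'$ lie in epoch $\ell$, so~\eqref{eq:overhead} implies
\[
D:=\log\det V_{t'-1}-\log\det\Lambda_\ell=\Gamma_{t'-1}-\Gamma_{\tau-1}+d\log G_{\ell+1}\le(1+\eps)\eps G_\ell .
\]
Also $\sum_{j\ge0}W_{j,t'}\preceq V_{t'-1}$.
Concavity and monotonicity of $\log\det$ now give
\begin{equation}
\sum_{j\ge0}\pi_jD_j\le D,\qquad D_j\le D+d\log(1/\pi_j).
\label{eq:strata}
\end{equation}

If $w_t\le\eps$, then $w_t\le(1+\eps)\log(1+w_t)$.
By~\eqref{eq:bonus} and~\eqref{eq:strata}, the sum of $\beta_t$ over such rounds in $[\tau,t')$ is at most
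\begin{equation}
\frac{\sigma^2}2(1+\eps)^2\gamma_{t'}D\le(1+\eps)^3\sigma\sqrt{2AT_\ell}\,\frac{\eps\sqrt{G_\ell}}2\le(1+\eps)^4\sigma\sqrt{2A}\,\sqrt{T_\ell}\big(\sqrt{G_{\ell+1}}-\sqrt{G_\ell}\big).
\label{eq:information}
\end{equation}
If $w_t>\eps$, then $\log(1+w_t)>\eps/2$, and only rounds with $j_t\le J_T$ can have $\beta_t>0$.
We have $J_T+1\le C\eps^{-1}\log(eT)$ and $1/\pi_{J_T}\le3T/\eps$.
By~\eqref{eq:overhead} and~\eqref{eq:strata}, the number of these rounds, together with round $t'$, is at most
\[
1+\frac2\eps(J_T+1)\Big(D+d\log\frac{3T}\eps\Big)\le\frac C\eps\,G_\ell\log^2(eT).
\]
Each contributes at most $2$.
Since $\sum_{\ell\le\ell_T}G_\ell\le2\Lcal_T/\eps$, these rounds account for the second term of the lemma.

Finally, the right-hand sides of~\eqref{eq:time} and~\eqref{eq:information} add up to at most
\[
(1+\eps)^4\sigma\sqrt{2A}\,\big(\sqrt{T_\ell G_{\ell+1}}-\sqrt{T_{\ell-1}G_\ell}\big).
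\]
This expression is nonnegative for empty epochs as well.
Its sum over $0\le\ell\le\ell_T$ telescopes, and $G_{\ell_T+1}\le(1+\eps)\Lcal_T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:planted}}
\label{app:planted}
\begin{proof}
Fix $i$ and $g$, write $v:=v_{i,g}$, and consider only the rounds $t\le in$.
Let $\QQ$ be the law of the experiment with the same contexts, in which the term $s_iv$ is removed from $z_g$ when rewards are generated.
Under $\QQ$, everything observed before stage $i$ is independent of $v$.
Everything observed up to the end of stage $i$ is independent of $k_{i,g}$.

Let $x_{t,g}\in\RR^m$ be the block of the selected context that belongs to group $g$.
The standardized difference between the mean rewards of the two experiments is $\rho_t:=s_ix_{t,g}^\top v/\sigma$.
Define
\[
\Xi:=\sum_{t\le(i-1)n}\rho_t^2,\qquad\Xi':=\sum_{(i-1)n<t\le in}\rho_t^2=\frac{cH_{i,g}}n,\qquad F:=\big\{\Xi+\Xi'>2(1-2h)\log q\big\}.
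\]

\emph{Step 1: $F$ is rare under $\QQ$.}
For $i'<i$, let $P_{i'}$ be the average of $ff^\top$ over the vectors $f=f_{i',g,k}$ selected in the $n$ rounds of stage $i'$.
Then
\[
\Xi=v^\top\Sigma v,\qquad\Sigma:=c\sum_{i'<i}(1-\nu)^{i-i'}P_{i'} .
\]
Each $P_{i'}$ has trace one and is dominated by the projection $\Pi_{i'}$ onto the span of $f_{i',g,1},\dots,f_{i',g,q}$.
Thus $\Tr P_{i'}^2\le1$, and for $i'\ne i''$,
\[
\EE_\QQ\Tr(P_{i'}P_{i''})\le\EE\Tr(\Pi_{i'}\Pi_{i''})=q^2/m .
\]
Consequently $\Tr\Sigma\le c/\nu$ and $\EE_\QQ\Tr\Sigma^2\le(c/\nu)^2(\nu+q^2/m)$.
Under $\QQ$, the vector $v$ is uniform on the sphere and independent of $\Sigma$, so
\[
\EE_\QQ[\Xi\mid\Sigma]=\frac{\Tr\Sigma}m\le2(1-4h)\log q,\qquad
\EE_\QQ[\Xi^2\mid\Sigma]=\frac{(\Tr\Sigma)^2+2\Tr\Sigma^2}{m(m+2)} .
\]
The conditional variance is therefore at most $2\Tr\Sigma^2/m^2$.
Chebyshev's inequality and~\eqref{eq:sizes} give
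\[
\QQ\big(\Xi>2(1-3h)\log q\big)\le\frac{8(\nu+q^2/m)\log^2q}{(2h\log q)^2}\le\frac1q .
\]
Next, $\EE_\QQ H_{i,g}=n/q$ and $2h\log q\ge1$, so $\QQ(\Xi'>2h\log q)\le c/q$.
Hence $\QQ(F)\le(1+c)/q$.

\emph{Step 2: change of measure.}
Condition on all orthonormal systems, all indices and the internal randomness of the policy.
Then $\rho_t$ is a function of the rewards before round $t$.
Let $\tau$ be the largest $t\in\{0,\dots,in\}$ with $\sum_{s\le t}\rho_s^2\le2(1-2h)\log q$.
It is a stopping time, and $F=\{\tau<in\}$ is determined by the first $\tau$ rewards.
The log-likelihood ratio of $\PP$ to $\QQ$ on these rewards is
\[
\sum_{t\le\tau}\rho_t\,\frac{\eta_{a_t,t}}\sigma+\frac12\sum_{t\le\tau}\rho_t^2 ,
\]
where $\eta_{a_t,t}$ is the noise under $\PP$.
The second term is at most $(1-2h)\log q$.
Under $\PP$, the first is a stopped martingale with second moment at most $2\log q$.
It exceeds $h\log q$ with probability at most $2/(h^2\log q)$.
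Averaging over the conditioning and using~\eqref{eq:q0},
\[
\PP(F)\le q^{1-h}\,\QQ(F)+\frac2{h^2\log q}\le q^{-h}(1+c)+\frac2{h^2\log q}\le h .
\]
Outside $F$ we have $H_{i,g}\le2n\log q/c\le hn$, while $H_{i,g}\le n$ always.
Thus $\EE H_{i,g}\le2hn$.
\end{proof}

\end{document}
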